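\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Counting the Domains That Carry the Mass of a Gaussian Mixture, With Applications to Posterior Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A domain-based representation describes a multimodal density by listing its domains of attraction under gradient ascent, together with their probability masses. We ask how long the list must be to account for a fixed fraction of the mass of a mixture of $k$ Gaussians with identity covariance, in any dimension. We construct equally weighted mixtures that need $k^{c\log\log k}$ domains, so no polynomial bound holds. Conversely, $k^{C\log\log k}$ entries suffice for every such mixture under any one of three conventions: endpoints of gradient ascent are resolved to distance $1/\log k$; domains separated by a log-density barrier below $1/k$ are merged; or the density receives a random exponential tilt with standard deviation $k^{-2}$, in which case the bound holds with high probability. The lower bound survives each convention. We also show that the worst-case length drops to $k$ when the squared separation of the means passes $4\log k$. Finally, if such a mixture is the prior for a normal mean observed with spherical noise of variance at most one, then the expected number of posterior modes is at most $k$.
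\end{abstract}

\section{Introduction}

A multimodal distribution is poorly described by its mean. Zhou (2011) proposed to divide the sample space into the domains of attraction of the local modes, and to report the mass of each domain and conditional expectations on it. He called this summary a domain-based representation (DR). The same partition is the target of modal clustering (Li, Ray and Lindsay 2007, Chac\'on 2015). Because modes can be very numerous, Zhou's sampler records only some of them and pools the remaining domains. The summary is therefore useful to the extent that a short list of domains carries most of the mass.

In this article we determine how short the list can be for the simplest multimodal family, mixtures of $k$ Gaussians with a common spherical covariance. The family contains Gaussian kernel density estimates, and it is conjugate for a normal mean. One might hope that $k$ domains suffice. However, three components in the plane can already have four modes (Carreira-Perpi\~n\'an and Williams 2003), and the general upper bound of Am\'endola, Engstr\"om and Haase (2020) is exponential in $k^2$. These counts do not say whether the additional modes, often called ghost modes, attract any appreciable mass.

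We find that they can attract almost all of it, and that the list may need $k^{c\log\log k}$ entries. This order of growth is the worst possible, whatever the dimension, the means and the weights, provided that we merge very close modes, or merge across very low barriers, or slightly perturb the density. The upper bound rests on two facts. Gradient ascent from a typical point ends where the density is at least $k^{-C}$ times the peak of a single Gaussian. Moreover, the critical points of that height have the covering numbers of a subset of a space of dimension $O(\log k)$. We also give two conditions under which the hope for $k$ domains is justified: sufficient separation of the means, with a sharp constant, and sufficiently informative data.

Section~\ref{sec:def} defines the length of a DR and Section~\ref{sec:main} states the bounds. Section~\ref{sec:ex} presents the examples, and Section~\ref{sec:post} treats posterior distributions. Related work and an open question are discussed in Section~\ref{sec:disc}. The proofs are in the Appendix. Throughout, $c$ and $C$ are positive constants that may change between occurrences, and they are absolute unless stated otherwise.

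\section{Length of a domain-based representation}\label{sec:def}

Let $\phi$ be the standard normal density on $\R^d$, let $\rho$ be a compactly supported probability measure, and put $p=\rho*\phi$. A draw from $p$ is $X=\mu+Z$, where $\mu\sim\rho$ and $Z\sim\dnorm(0,I)$ are independent. We write $\calI$ for the mutual information between $\mu$ and $X$. We call $p$ a \emph{$k$-mixture} if $\rho=\sum_j w_j\delta_{\mu_j}$ has at most $k$ atoms, and we then write $X=\mu_J+Z$.

Define
\[
V(x)=\log\frac{p(x)}{\phi(0)}=\log\int e^{-|x-\mu|^2/2}\rho(d\mu)\le 0,
\qquad
q_x(d\mu)=e^{-|x-\mu|^2/2-V(x)}\rho(d\mu).
\]
Thus $q_x$ is the law of $\mu$ given $X=x$. If $m(x)$ and $\Sigma(x)$ are its mean and covariance, then
\begin{equation}\label{eq:deriv}
\nabla V(x)=m(x)-x,\qquad \nabla^2V(x)=\Sigma(x)-I\succeq -I .
\end{equation}
Gradient ascent is the flow $\dot x=\nabla V(x)$, which has the same trajectories as $\dot x=\nabla p(x)$. The function $V$ is real analytic and tends to $-\infty$, and its critical set is compact. Hence it has finitely many critical values, and the trajectory from any $x$ converges to a critical point $T(x)$ (\L ojasiewicz 1984). The domain of a critical point $\nu$ is $T^{-1}(\nu)$. The critical points whose Hessian has a positive eigenvalue together attract a null set, by the center-stable manifold theorem (Lee et al.\ 2019).

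Two critical points $\nu,\nu'$ are \emph{$\beta$-separated} if every path between them contains a point where $V\le\min\{V(\nu),V(\nu')\}-\beta$. We merge across lower barriers in the manner of persistence-based clustering (Chazal et al.\ 2013). Say that $\nu$ \emph{reaches} $\nu'$ if they are joined by a path on which $V>V(\nu)-\beta$. Go through the critical values in decreasing order. At each value, select critical points one at a time, each reaching no point selected earlier, until none is left. The selected points are pairwise $\beta$-separated, so by compactness there are finitely many. Let $\Pi_\beta(\nu)$ be the first selected point that $\nu$ reaches. Then $V(\Pi_\beta(\nu))\ge V(\nu)$. Our results hold however ties are broken.

\begin{definition}
Let $X\sim p$ and $0<\varepsilon<1$. The \emph{length} $N_\varepsilon(p)$ is the smallest size of a set that contains $T(X)$ with probability at least $1-\varepsilon$. The \emph{length at resolution $\eta$}, written $N_\varepsilon(p;\eta)$, is the smallest number of balls of radius $\eta$ whose union has this property. The \emph{length at barrier $\beta$}, written $N^\beta_\varepsilon(p)$, is defined like $N_\varepsilon(p)$ with $\Pi_\beta(T(X))$ in place of $T(X)$.
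\end{definition}

In other words, $N_\varepsilon(p)$ domains must be recorded to leave a pooled remainder of mass at most $\varepsilon$. For $a\in\R^d$, the \emph{tilt} of $p$ is the density $p_a(x)\propto p(x)e^{\ip ax}$. A tilt of a $k$-mixture is a $k$-mixture, with means $\mu_j+a$ and weights proportional to $w_je^{\ip a{\mu_j}}$.

\section{Main results}\label{sec:main}

\subsection{The order of growth}

\begin{theorem}\label{thm:upper}
Let $p$ be a $k$-mixture in any dimension, $k\ge2$. Let $0<\varepsilon<1$ and $L=\log(4k/\varepsilon)$.
\begin{enumerate}
\item[(a)] For $\eta>0$, $\;N_\varepsilon(p;\eta)\le(2+\sqrt L/\eta)^{CL}$.
\item[(b)] For $0<\beta\le1$, $\;N_\varepsilon^\beta(p)\le[L+\log(1/\beta)]^{CL}$.
\item[(c)] Let $a\sim\dnorm(a_0,\sigma^2I)$ with $0<\sigma\le1$, and let $0<\delta<1$. With probability at least $1-\delta$,
\[
N_\varepsilon(p_a)\le[L+\log(1/(\sigma\delta))]^{CL}.
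\]
\end{enumerate}
Parts (a) and (b) also hold for every compactly supported $\rho$, with $L=2+\calI/\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a $c>0$ with the following property. For all large $k$ there is an equally weighted $k$-mixture $p$, in dimension at most $\log k$, such that for all $|a|\le1/k$ and all $\varepsilon\le1-k^{-c}$,
\begin{align*}
N_\varepsilon(p_a)\ge N_\varepsilon^\beta(p_a)&\ge k^{c\log\log k} &&\text{for }0<\beta\le1/k,\\
N_\varepsilon(p_a;\eta)&\ge(\sqrt{\log k}/\eta)^{c\log k} &&\text{for }1/\log k\le\eta\le c\sqrt{\log k}.
\end{align*}
\end{theorem}

Fix $\varepsilon$ and $\delta$. By the two theorems, the worst-case length of a $k$-mixture is
\[
k^{\Theta(\log\log k)}
\]
at any resolution between $1/\log k$ and $(\log k)^{1/3}$, at any barrier between $e^{-(\log k)^{2}}$ and $1/k$, and under a random tilt with $\sigma$ between $e^{-(\log k)^{2}}$ and $k^{-2}$.

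\begin{remark}
Take $a=0$ in Theorem~\ref{thm:lower}. Any list of polynomially many modes then leaves a remainder of mass at least $1-k^{-c}$. Taking $\eta$ to be a small multiple of $\sqrt{\log k}$ shows that all but $k^{-c}$ of the mass ascends to points at distance at least $\eta$ from every component mean.
\end{remark}

\subsection{Separated components}

\begin{theorem}\label{thm:sep}
For each $0<\delta<4$ there is a $c=c(\delta)>0$ such that the following hold for all large $k$.
\begin{enumerate}
\item[(a)] Suppose the means of a $k$-mixture have pairwise squared distances at least $(4+\delta)\log k$. With probability at least $1-k^{-c}$, the point $T(X)$ is a mode within $k^{-c}$ of $\mu_J$ and is the only critical point within distance one of $\mu_J$. In particular, $N_\varepsilon(p)\le k$ for $\varepsilon\ge k^{-c}$.
\item[(b)] There is a $k$-mixture whose means have pairwise squared distances at least $(4-\delta)\log k$ and for which $N_\varepsilon(p)\ge k^{c\log\log k}$ for all $\varepsilon\le1-k^{-c}$.
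\end{enumerate}
\end{theorem}

Part (a) allows arbitrary weights and dimension. It shows that above the threshold the masses of the domains recover the mixture weights.

\section{Two examples}\label{sec:ex}

\subsection{A sample from a product of circles}\label{sec:circles}

Let $\rho_1$ be the distribution on the circle of radius $2$ in $\R^2$ with angular density $(1+\cos n\theta)/(2\pi)$, and let $\psi$ be its function $V$. In polar coordinates $(t,\theta)$,
\begin{equation}\label{eq:psi}
e^{\psi}=A(t)+B(t)\cos n\theta,\qquad A(t)=e^{-2-t^2/2}I_0(2t),\quad B(t)=e^{-2-t^2/2}I_n(2t),
\end{equation}
where $I_n(2t)=\sum_{j\ge0}t^{2j+n}/(j!\,(j+n)!)$ is a modified Bessel function. For large $n$ the density has a circular ridge carrying $n$ shallow modes. Set
\[
r=\lfloor(\log k)/100\rfloor,\qquad n=\lfloor r/\log r\rfloor,\qquad p_*=\rho_1^{\otimes r}*\phi .
\]
The means in Theorem~\ref{thm:lower} are a suitable sample of size $k$ from $\rho_1^{\otimes r}$. The product $p_*$ has $n^r$ domains of equal mass, while its typical heights and its ripples are all at least $e^{-Cr}$. A sample of size $e^{C'r}$ is therefore accurate enough to preserve the ripples, although it is far smaller than $n^r$.

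\subsection{Unequal covariances}

Without a common covariance the length can be exponential in $k$. Let $G(u)=e^{-u^2/2}\cosh 2u$ and consider the density on $\R^d$
\[
f(x)\propto\phi(x)\sum_{i=1}^dG(\sqrt{3d}\,x_i).
\]
It is a mixture of $k=2d$ Gaussians. Since $G\le e^2$, $G'(0)=0$ and $G''(0)=3$, we have $\partial_i^2\log f\ge-1+9/e^2>0$ wherever $x_i=0$. So critical points with a zero coordinate attract no mass. Every other critical point has $2^d$ images under sign changes, and their domains have equal mass. Hence no domain has mass above $2^{-k/2}$.

\section{Posterior distributions}\label{sec:post}

Suppose that $\theta\in\R^d$ has a $k$-mixture as its prior and that we observe $y\sim\dnorm(\theta,s^2I)$. Put $\tau=(1+s^{-2})^{1/2}$ and $x=\tau\theta$. This dilation maps domains to domains. The posterior density of $x$ is a fixed $k$-mixture tilted by $a=y/(s^2\tau)$. For any true value of $\theta$, the vector $a$ is normal with covariance $\sigma^2I$, where
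\[
\sigma^2=1/(1+s^2).
\]
Thus the data supply the perturbation in Theorem~\ref{thm:upper}(c). For every such prior, that bound applies to the exact domains of the posterior, with high probability over the data. When $s$ is moderate we can bound the total number of modes.

\begin{theorem}\label{thm:post}
Let $p$ be a $k$-mixture in any dimension, let $a\sim\dnorm(a_0,\sigma^2I)$, and put $n=\lceil1/(2\sigma^2)\rceil$. The expected number of local maxima of $p_a$ is at most $\binom{k+n-1}{n}$. In particular, if $s\le1$ in the model above, then the expected number of posterior modes is at most $k$, for every true value of $\theta$.
\end{theorem}

The bound $k$ is approached by widely separated components, so it cannot be improved. The conjecture that $k$ components give at most $k$ modes, although false, holds on average for these posteriors.

\section{Discussion}\label{sec:disc}

The closest earlier work counts modes without regard to their masses. Carreira-Perpi\~n\'an and Williams (2003) discuss the conjectured bound $k$ and Duistermaat's counterexample. Edelsbrunner, Fasy and Rote (2013) obtain $k^{\log4/\log3}$ modes from identical spherical components by taking products. Am\'endola et al.\ (2020) obtain $\binom kd+k$ modes with unequal covariances, and they bound the number of nondegenerate critical points by $2^{d+\binom k2}(5+3d)^k$. Nguyen (2026) gives further bounds, and Am\'endola and Rodriguez (2026) prove that the number of modes is always finite. We know of no earlier bound for the number of domains that carry the mass, other than those implied by counting all critical points. Separation of order $\sqrt{\log k}$ is known to govern the learning of spherical mixtures (Regev and Vijayaraghavan 2017).

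Several of our tools are borrowed. Counting persistent features of an analytic function through polynomial approximation and B\'ezout's theorem goes back to Yomdin (1985); see also Buhovsky et al.\ (2022). Applied directly, it has the ambient dimension in the exponent, and Lemmas~\ref{lem:cover} and~\ref{lem:local} serve to replace that dimension by $O(\log k)$. The sampling steps in Theorems~\ref{thm:lower} and~\ref{thm:post} are forms of Maurey's empirical method (Pisier 1981), the first being familiar from coresets for kernel density estimates (Phillips and Tai 2020). The comparison of mutual informations in Theorem~\ref{thm:sep}(a) is a case of the entropic Kneser--Poulsen theorem (Aishwarya and Li 2025).

We have not proved the upper bound $k^{C\log\log k}$ for $N_\varepsilon(p)$ with no merging and no tilt. Theorem~\ref{thm:upper} shows that a counterexample would have to rely on extremely low barriers and would be destroyed by a very small random tilt. A proof would have to use the number of atoms and not just $\calI$, because the planar density \eqref{eq:psi} has $\calI\le2$ and arbitrarily many domains of equal mass.

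\section*{Appendix: Proofs}

We use three cited facts.
\begin{enumerate}
\item[(F1)] \emph{Sudakov's minoration} (Ledoux and Talagrand 1991, Theorem 3.18). If $v_1,\dots,v_N$ have pairwise distances at least $t$, then $E\max_i\ip Z{v_i}\ge ct\sqrt{\log N}$.
\item[(F2)] \emph{The I--MMSE identity} (Guo, Shamai and Verd\'u 2005). For a bounded random vector $\mu$, the derivative in $t$ of the mutual information between $\mu$ and $\sqrt t\mu+Z$ is half the expected trace of the conditional covariance of $\mu$. This expected trace is nonincreasing in $t$.
\item[(F3)] \emph{The inequality of von Bahr and Esseen} (1965). For independent centered $Y_l$ and $0\le\alpha\le1$, $E|\sum_lY_l|^{1+\alpha}\le2\sum_lE|Y_l|^{1+\alpha}$.
\end{enumerate}

\subsection*{A.1 Gradient ascent ends high}

\begin{lemma}\label{lem:height}
With either choice of $L$ in Theorem~\ref{thm:upper}, $P\{V(T(X))\ge-6L\}\ge1-\varepsilon$.
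\end{lemma}

\begin{proof}
By \eqref{eq:deriv}, $\frac d{dt}|\nabla V|^2\ge-2|\nabla V|^2$ along the flow. Hence
\[
V(T(x))-V(x)=\int_0^\infty|\nabla V|^2dt\ge\tfrac12|\nabla V(x)|^2 .
\]
The definition of $q_x$ gives $\KL(q_x\|\rho)=-V(x)-\frac12|\nabla V(x)|^2-\frac12\tr\Sigma(x)$. Therefore
\[
-V(T(x))\le\Gamma(x):=\KL(q_x\|\rho)+\tfrac12\tr\Sigma(x).
\]
We have $E\KL(q_X\|\rho)=\calI$, and $E\tr\Sigma(X)\le2\calI$ by (F2). So $E\Gamma(X)\le2\calI$, and Markov's inequality settles the case of general $\rho$.

For a $k$-mixture, write $i=J$. With probability at least $1-2ke^{-L}\ge1-\varepsilon$, we have $w_i\ge e^{-L}$ and $\ip Z{\mu_j-\mu_i}\le\sqrt{2L}\,|\mu_j-\mu_i|$ for all $j$. The conditional probabilities $q_j$ of the labels given $X$ satisfy
\[
q_j/w_j=(q_i/w_i)\exp\{\ip Z{\mu_j-\mu_i}-|\mu_j-\mu_i|^2/2\}.
\]
Put $u^2=\sum_jq_j|\mu_j-\mu_i|^2\ge\tr\Sigma(X)$. Taking logarithms and averaging over $j$ gives $\KL(q_X\|\rho)+u^2/2\le L+\sqrt{2L}\,u$. Since $\KL\ge0$, this forces $u\le(2+\sqrt2)\sqrt L$. Thus $\Gamma(X)\le(3+2\sqrt2)L<6L$.
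\end{proof}

\subsection*{A.2 Covering the high critical points}

Let $H(x)=2\log\int e^{|\mu-x|^2/4}q_x(d\mu)$. Since $\int e^{|\mu-x|^2/2}q_x(d\mu)=e^{-V(x)}$, Jensen's inequality gives
\begin{equation}\label{eq:H}
\tfrac12\int|\mu-x|^2q_x(d\mu)\le H(x)\le-V(x).
\end{equation}
For $h\ge2$ and $\eta>0$, let $S(h,\eta)=\{x:H(x)\le h,\ |\nabla V(x)|\le\eta/8\}$. This set contains every critical point with $V\ge-h$.

\begin{lemma}\label{lem:cover}
The set of critical points with $V\ge-h$ is covered by $(2+\sqrt h/\eta)^{Ch}$ balls of radius $\eta$ centered in that set. For a $k$-mixture, $S(h,\eta)$ is covered by $k(2+\sqrt h/\eta)^{Ch}$ balls of radius $\eta$ centered in $S(h,\eta)$.
\end{lemma}

\begin{proof}
Fix $x\in S=S(h,\eta)$ and $\eta\le R\le8\sqrt h$. Put $t=R/(12\sqrt h)$, so that $2t^2\le1$, and let
\[
Y=V(x+tZ)-V(x)+\tfrac12t^2|Z|^2=\log\int e^{t\ip Z{\mu-x}}q_x(d\mu).
\]
Two applications of Jensen's inequality give
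\[
EY\le\log\int e^{t^2|\mu-x|^2/2}q_x(d\mu)\le t^2H(x)\le t^2h .
\]
By \eqref{eq:deriv}, $V(y)\ge V(z)+\ip{\nabla V(z)}{y-z}-|y-z|^2/2$ for all $y,z$. Let $x'\in S$ with $|x'-x|\le R$. Apply this inequality to $(y,z)=(x+tZ,x')$ and to $(y,z)=(x',x)$, and add. The result is
\[
Y\ge t\ip Z{m(x')-x}-R^2-\eta R/4\ge t\ip Z{m(x')-x}-2R^2 .
\]
Suppose that $N$ such points $x'$ have pairwise distances at least $R/2$. Since $|m(x')-x'|\le\eta/8$, the points $m(x')$ have pairwise distances at least $R/4$. By (F1),
\[
cR\sqrt{\log N}\le th+2R^2/t\le25R\sqrt h,
\]
so $N\le e^{Ch}$. Consequently, any subset of $S$ lying within distance $R$ of $x$ is covered by $e^{Ch}$ balls of radius $R/2$ centered in that subset. By repeated halving, any subset of $S$ of diameter at most $8\sqrt h$ is covered by $(2+\sqrt h/\eta)^{Ch}$ balls of radius $\eta$ centered in it.

For a $k$-mixture, \eqref{eq:H} places each point of $S$ within $\sqrt{2h}$ of a mean. So $S$ is a union of $k$ such subsets. For general $\rho$, if $V(x)\ge-h$ then the ball of radius $\sqrt{2h+2}$ about $x$ has $\rho$-mass at least $e^{-h}-e^{-h-1}\ge e^{-h}/2$. A maximal disjoint family of these balls has at most $2e^h$ members. Their doubles cover $\{V\ge-h\}$ and have diameter at most $8\sqrt h$.
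\end{proof}

\subsection*{A.3 Counting inside a small ball}

\begin{lemma}\label{lem:local}
Let $h\ge2$, and let $\eta_h=c_0h^{-2}$ for a small absolute constant $c_0$.
\begin{enumerate}
\item[(i)] If $H(x_0)\le h$, then the trilinear form $\nabla^3V$ has norm at most $Ch^{3/2}$ within distance $1/(12\sqrt h)$ of $x_0$.
\item[(ii)] If $x_0\in S(h,\eta_h)$, there is a subspace $\mathcal E$ of dimension at most $8h$ such that the quadratic form $-\nabla^2V(x)$ is at least $\frac58I$ on $\mathcal E^\perp$ whenever $|x-x_0|\le\eta_h$.
\item[(iii)] For such $x_0$ and $0<\beta\le1$, at most $[5+\log_2(1/\beta)]^{8h}$ pairwise $\beta$-separated critical points lie within $\eta_h$ of $x_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $x_0=0$. Then $V(x)=V(0)+\Lambda(x)-\ip xx/2$, where $\Lambda(x)=\log\int e^{\ip x\mu}q_0(d\mu)$. Extend the inner product bilinearly to complex $x$. If $|x|\le1/(6\sqrt h)$, then $|x||\mu|\le|\mu|^2/(16h)+1/9$, and Jensen's inequality gives
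\[
\Big|\int e^{\ip x\mu}q_0(d\mu)-1\Big|\le e^{1/8+1/9}-1<\tfrac12 .
\]
So $\Lambda$ is holomorphic and bounded by one on this complex ball. Cauchy's estimate in any three unit directions gives $\|\nabla^3\Lambda\|\le Ch^{3/2}$ on the ball of half the radius. This proves (i).

Choose $R=ch^{-3/2}$ so small that $\|\nabla^2\Lambda(x)-\Sigma(0)\|\le1/8$ for complex $|x|\le2R$, and put $\eta_h=R/(2\sqrt{8h})$. Let $\mathcal E$ be spanned by the eigenvectors of $\Sigma(0)$ with eigenvalue above $1/4$. By \eqref{eq:H}, $\tr\Sigma(0)\le2h$, so $\ell=\dim\mathcal E\le8h$. Part (ii) follows.

For (iii), write $x=(u,v)$ with $u\in\mathcal E$ and $v\in\mathcal E^\perp$. For complex $|u|\le R$, the map $v\mapsto\nabla_v\Lambda(u,v)$ is $\frac38$-Lipschitz on the complex ball $|v|\le R$. It maps this ball into itself, because
\[
|\nabla_v\Lambda(u,v)|\le|\nabla V(0)|+|v|/4+|x|/8<R .
\]
Its unique fixed point $v(u)$ is holomorphic in $u$ and real for real $u$. The function $F(u)=V(u,v(u))-V(0)$ is holomorphic and bounded by $2$ on $|u|<R$. Every critical point within $\eta_h$ of the origin has the form $(u,v(u))$ with $u$ in the cube $Q=[-\eta_h,\eta_h]^\ell$, and $Q\subset\{|u|\le R/2\}$.

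The Taylor polynomial of $F$ of degree $D=\lceil\log_2(8/\beta)\rceil$ is within $2^{1-D}\le\beta/4$ of $F$ on $Q$. By Sard's theorem, adding a small linear form gives a polynomial $P$ with $|P-F|<\beta/2$ on $Q$ whose restriction to each face of $Q$ has only nondegenerate critical points. By B\'ezout's theorem, a face of dimension $j$ has at most $(D-1)^j$ of them. Hence the number of local maxima of $P$ on $Q$ is at most
\[
\sum_j\binom\ell j2^{\ell-j}(D-1)^j=(D+1)^\ell .
\]

Now let $(u_i,v(u_i))$ be pairwise $\beta$-separated critical points. Let $U_i$ be the path component of $u_i$ in $\{u\in Q:F(u)>F(u_i)-\beta\}$. Paths in $Q$ lift through $u\mapsto(u,v(u))$, so the $U_i$ are disjoint. On the boundary of $U_i$ relative to $Q$ we have $F=F(u_i)-\beta$, and hence $P<P(u_i)$. So each $U_i$ contains a local maximum of $P$ on $Q$, which proves (iii).
\end{proof}

Combining Lemma~\ref{lem:cover} at $\eta=\eta_h$ with part (iii) gives, for every $\rho$, $h\ge2$ and $0<\beta\le1$:
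\begin{equation}\label{eq:count}
\text{at most }[h+\log(1/\beta)]^{Ch}\text{ critical points with }V\ge-h\text{ can be pairwise }\beta\text{-separated.}
\end{equation}

\subsection*{A.4 Proof of Theorem~\ref{thm:upper}}

Part (a) follows from Lemmas~\ref{lem:height} and~\ref{lem:cover}. Part (b) follows from Lemma~\ref{lem:height} and \eqref{eq:count}, because $\Pi_\beta$ does not decrease $V$ and its values are pairwise $\beta$-separated.

For (c) we may assume $d\le k$. Indeed, the directions orthogonal to the affine span of the means contribute a single normal factor to $p_a$, which does not change $N_\varepsilon$. Put
\[
h=12L+1,\qquad\eta=\eta_h,\qquad\sigma_1=\min\{\sigma,\ \eta\sqrt\delta/(16\sqrt k)\}.
\]
Write $a=a'+b$, where $b\sim\dnorm(0,\sigma_1^2I)$ is independent of $a'$. Condition on $a'$ and rename $p_{a'}$ as $p$. By Markov's inequality, $|b|\le\eta/8$ with probability at least $1-\delta/4$.

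Let $V_b$ be the function $V$ of $p_b$. Its critical points solve $\nabla V(x)=-b$. By Sard's theorem they are almost surely nondegenerate, and then only local maxima attract mass. Tilting leaves the conditional probabilities of the labels at $x$ unchanged, so
\[
e^{-V_b(x)}=\int e^{|\mu+b-x|^2/2}q_x(d\mu),\qquad\text{which implies}\qquad H(x)\le-2V_b(x)+|b|^2 .
\]
If $|b|\le\eta/8$, the critical points of $p_b$ with $V_b\ge-6L$ therefore lie in $S(h,\eta)$. By Lemma~\ref{lem:cover}, this set is covered by $K\le kh^{Ch}$ balls of radius $\eta$ that do not depend on $b$.

\emph{Excluding flat maxima.} Let $W(x)=-\nabla^2V(x)\preceq I$. Call $x$ \emph{flat} if $W(x)\succeq0$ and its least eigenvalue is at most $\kappa$. Fix one of the balls and use the coordinates $(u,v)$ of Lemma~\ref{lem:local}. The block $W_{vv}$ is at least $\frac58I$. By interlacing, the $j$th smallest eigenvalue of $W$ is at most that of $W_{vv}$. Hence $\det W\le2\kappa\det W_{vv}$ at flat points.

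Write $\phi_{\sigma}$ for the $\dnorm(0,\sigma^2I)$ density in any dimension. By the area formula, the expected number of flat critical points of $p_b$ in the ball is
\[
\int_{\text{flat}}\phi_{\sigma_1}(\nabla V)\det W\,dx\le2\kappa\iint\phi_{\sigma_1}(\nabla_uV)\,\phi_{\sigma_1}(\nabla_vV)\det W_{vv}\,dv\,du,
\]
where the integrals are restricted to the ball. The first factor of the integrand is at most $\sigma_1^{-8h}$. For fixed $u$, the map $v\mapsto-\nabla_vV$ is injective with Jacobian $\det W_{vv}$, so the remaining factors have $v$-integral at most one. The range of $u$ has volume at most one. Thus the expectation is at most $2\kappa\sigma_1^{-8h}$. Take $\kappa=\delta\sigma_1^{8h}/(4K)$. With probability at least $1-\delta$, every local maximum of $p_b$ with $V_b\ge-6L$ then has $W\succeq\kappa I$.

\emph{Counting the rest.} By Lemma~\ref{lem:local}(i), $W\succeq\kappa I/2$ within distance $t=c\kappa h^{-3/2}$ of each such maximum. That ball contains no other critical point, and on its boundary $V_b$ is lower than at the center by at least $\beta=\kappa t^2/4$. So these maxima are pairwise $\beta$-separated, with
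\[
\log(1/\beta)\le CL[L+\log(1/(\sigma\delta))].
\]
Lemma~\ref{lem:height} and \eqref{eq:count}, applied to $p_b$, complete the proof.\qed

\subsection*{A.5 Proof of Theorem~\ref{thm:lower}}

We use the notation of Section~\ref{sec:circles}, with $r$ large. Write $x\in\R^{2r}$ as $r$ planar blocks $x_i$. The function $V$ of $p_*$ is $V_*(x)=\sum_i\psi(x_i)$.

\emph{One block.} We have $(\log A)'(t)=t[g(t)-1]$, where $g(t)$ is the mean of $2/(j+1)$ under weights proportional to $t^{2j}/(j!)^2$, $j\ge0$. Here $g(0)=2$ and $g(2)=I_1(4)/I_0(4)<1$. Also $g'(t)<0$ for $t>0$, because $g'(t)$ is $2/t$ times the covariance of $j$ and $2/(j+1)$. So $\log A$ has exactly one positive critical point $t_0\in(0,2)$, a nondegenerate maximum. As a function on the plane, $\log A$ has Hessian $I$ at the origin.

The series for $I_n$ shows that $B(t)\cos n\theta\to0$ in $C^2$ on compact subsets of the plane as $n\to\infty$. Since $n!\le e^r$, it also gives
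\begin{equation}\label{eq:ripple}
1\ge B(t)/A(t)\ge t^ne^{-2t}/n!\ge e^{-2r}\qquad\text{for }t_0/2\le t\le5\sqrt r .
\end{equation}

\emph{Choosing the means.} Draw $k$ means independently from $\rho_1^{\otimes r}$ and give them equal weights. In the reproducing kernel Hilbert space of $e^{-|x-y|^2/2}$, the function $e^V$ is an average of $k$ independent unit vectors with expectation $e^{V_*}$. So some choice of the means has $\|e^V-e^{V_*}\|\le k^{-1/2}\le e^{-50r}$. Fix this choice. In this space, evaluation of a function, of its first derivative and of its second derivative along a unit vector are functionals of norms $1$, $1$ and $\sqrt3$.

On $\Omega=\{|x|\le5\sqrt r\}$ we have $V_*\ge-25r$ and $|\nabla V_*|^2+\|\nabla^2V_*\|\le Cr$. Let $|a|\le1/k$ and $U(x)=V(x)+\ip ax$, so that $p_a\propto e^U$. It follows that
\begin{equation}\label{eq:close}
|U-V_*|,\quad|\nabla U-\nabla V_*|,\quad\|\nabla^2U-\nabla^2V_*\|\ \le\ \xi:=e^{-20r}\qquad\text{on }\Omega .
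\end{equation}
The means of $p_a$ have norm at most $2\sqrt r+1/k$. Hence $\Omega$ is forward invariant under gradient ascent for $U$, and $p_a(\Omega^c)\le e^{-cr}$. Also $p_a\le2p_*$ on $\Omega$, since $\int p(x)e^{\ip ax}dx=1+o(1)$. From now on, $T$ and $\Pi_\beta$ refer to $p_a$.

\emph{Traps.} A \emph{trap} is one of the $n$ planar sets $\{t\ge t_0/2,\ |\theta-2\pi j/n|\le\pi/(2n)\}$. On the arc of a trap, $\partial_t\psi\ge c$. On its straight sides $\cos n\theta=0$, and by \eqref{eq:ripple} the inward normal derivative of $\psi$ is $nB/(tA)\ge e^{-3r}$ for $t\le5\sqrt r$. Both bounds exceed $2\xi$. So along a trajectory in $\Omega$, a block that starts in a trap never leaves it.

Under $p_*$ the blocks are independent. Each lies in a trap with probability at least $\pi_0=\frac12\int_{t_0/2}^\infty A(t)t\,dt>0$, and its angle has density at most $1/\pi$. Let $\calG$ be the set of $x\in\Omega$ with at least $\pi_0r/2$ trapped blocks. By Hoeffding's inequality, $p_a(\calG^c)\le e^{-cr}$.

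\emph{Resolution.} Suppose that $x\in\calG$ and $|T(x)-y|\le\eta$. At least $\pi_0r/4$ trapped blocks satisfy $|T(x)_i-y_i|\le2\eta/\sqrt{\pi_0r}$. In each of them, $x_i$ and $T(x)_i$ lie in the same trap. So the angle of $x_i$ lies in an arc of length $C(\eta/\sqrt r+1/n)$ that depends only on $y_i$. A union bound over sets of blocks gives
\begin{equation}\label{eq:small}
p_a\{x\in\calG:|T(x)-y|\le\eta\}\le2^{r+1}\,[C(\eta/\sqrt r+1/n)]^{\pi_0r/4}.
\end{equation}
Put $w=\sqrt{\log k}/\eta$. In the stated range, $w\le(\log k)^{3/2}\le n^2$, so the bracket is at most $Cw^{-1/2}$. Once $w$ exceeds a large constant, the right side is at most $w^{-c'\log k}$. A family of balls that contains $T(X)$ with probability $k^{-c}$ must account for mass $k^{-c}/2$ inside $\calG$ when $c$ is small. This gives the bound on $N_\varepsilon(p_a;\eta)$.

\emph{Barriers.} For almost every $x$, the point $\nu=T(x)$ has $\nabla^2U(\nu)\preceq0$. As $\nu$ lies in the convex hull of the means, its blocks have norm at most $3$. By \eqref{eq:close}, $|\nabla\psi(\nu_i)|\le\xi$ and $\nabla^2\psi(\nu_i)\preceq\xi I$. Let $(t,\theta)$ be the polar coordinates of $\nu_i$. Since $\psi\to\log A$ in $C^2$, we have $t=t_0+o(1)$. The bound on $\partial_\theta\psi$ and \eqref{eq:ripple} give $|\sin n\theta|\le C\xi e^{2r}$. Moreover $\partial_\theta^2\psi\le C\xi$, whereas $\cos n\theta$ near $-1$ would give $\partial_\theta^2\psi\ge e^{-2r}/4$. Therefore $\cos n\theta\ge1-e^{-30r}$.

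It follows that $\psi(\nu_i)=\log(A+B)(t)+O(e^{-30r})$ and $[\log(A+B)]'(t)=O(\xi)$. Near $t_0$, the function $\log(A+B)$ is strongly concave, uniformly in $n$, and attains the global maximum $\psi_{\max}$ of $\psi$. Hence $\psi(\nu_i)\ge\psi_{\max}-\xi$ for every $i$.

Consider a path from $\nu$ on which $U>U(\nu)-\beta$, where $\beta\le1/k\le\xi$. While the path stays in $\Omega$, \eqref{eq:close} shows that every block has $\psi\ge\psi_{\max}-(r+3)\xi$. This keeps every block at radius between $t_0/2$ and $3$, so the path never leaves $\Omega$. It also keeps $\cos n\theta>0$, because otherwise $\psi\le\log A(t_0)\le\psi_{\max}-e^{-2r}/2$. Thus each block angle of $\Pi_\beta(\nu)$ is within $\pi/n$ of that of $\nu$.

The argument for \eqref{eq:small} now applies to $\Pi_\beta\circ T$ with $\eta=0$. Each value of $\Pi_\beta\circ T$ receives from $\calG$ a mass of at most $2^{r+1}(C/n)^{\pi_0r/4}\le k^{-c'\log\log k}$. This gives the bound on $N^\beta_\varepsilon(p_a)$. The inequality $N_\varepsilon\ge N_\varepsilon^\beta$ holds by definition.\qed

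\subsection*{A.6 Proof of Theorem~\ref{thm:sep}}

In this proof, constants may depend on $\delta$.

\emph{Part (a).} Put $b^2=(2+\delta/2)\log k$, and let $e_1,\dots,e_k$ be orthonormal. For $0\le t\le1$, observe $(\sqrt t\,\mu_J,\sqrt{1-t}\,be_J)$ in standard normal noise, and let $q_j$ be the conditional probabilities of the labels. Apply (F2) to each part conditionally on the other. The mutual information between $J$ and the observation has derivative
\[
\tfrac14E\sum_{j\ne l}q_jq_l\,(|\mu_j-\mu_l|^2-2b^2)\ge0 .
\]
At $t=0$, the largest coordinate of the second part identifies $J$ with error probability at most $k^{-c}$, because $b\ge(1+c)\sqrt{2\log k}$. By Fano's inequality and the display, the conditional entropy of $J$ given $X$ is at most $k^{-c}$. This entropy equals $E\log[1+R_J(Z)]$, where
\[
R_i(z)=\sum_{j\ne i}\frac{w_j}{w_i}\exp\{\ip z{\mu_j-\mu_i}-|\mu_j-\mu_i|^2/2\}.
\]
Write $i=J$ and translate so that $\mu_i=0$. With probability at least $1-k^{-c}$,
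\[
R_i(Z)\le k^{-c},\quad R_i(-Z)\le k^{-c},\quad w_i\ge k^{-2},\quad\ip Z{\mu_j}\le2\sqrt{\log k}\,|\mu_j|\ \text{ for all }j .
\]
By convexity, $R_i(sZ)\le k^{-c}$ for $0\le s\le1$. For $x=sZ+y$ with $|y|\le1$, both $|m(x)|$ and $\tr\Sigma(x)$ are at most
\[
\sum_{j\ne i}\frac{w_j}{w_i}\,e^{s\ip Z{\mu_j}-|\mu_j|^2/2}\,e^{|\mu_j|}(1+|\mu_j|^2).
\]
The terms with $|\mu_j|\le10\sqrt{\log k}$ sum to at most $k^{o(1)}R_i(sZ)$, and the others sum to at most $1/k$. So the whole sum is at most $k^{-c'}$.

Write the trajectory from $X$ as $e^{-t}Z+y(t)$. Then $y(0)=0$ and $\dot y=m-y$, so $|y(t)|\le k^{-c'}$ for all $t$. The case $s=0$ shows that $V$ is strictly concave on the unit ball about $\mu_i$. This proves (a).

\emph{Part (b).} Let $k_0=\lfloor k^\gamma\rfloor$, $M=\lfloor k/k_0\rfloor$ and $b^2=(2-\delta/2)\log k$, where $\gamma>0$ is small. Let $\mu_1,\dots,\mu_{k_0}$ be the means constructed in A.5 with $k_0$ in place of $k$. Give equal weights to the means $(\mu_j,be_{jl})$, $j\le k_0$, $l\le M$, where the $e_{jl}$ are orthonormal. Their squared distances are at least $2b^2=(4-\delta)\log k$.

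Write a draw as $(x,y)$, so that $y$ is a standard normal vector $Z$ with one coordinate increased by $b$. We claim that there is a $c_1>0$, independent of small $\gamma$, such that with probability at least $1-k^{-c}$,
\begin{equation}\label{eq:rem}
\frac{e^{bsy_{jl}-b^2s^2/2}}M\le k^{-c_1},\qquad\Big|\frac1M\sum_le^{bsy_{jl}-b^2s^2/2}-1\Big|\le k^{-c_1}
\end{equation}
for all $j$, $l$ and $s\in[0,1]$.

With probability at least $1-k^{-c}$, all coordinates of $y$ and $Z$ are at most $\bar y=\sqrt{2(1+\gamma)\log k}$. The first expression in \eqref{eq:rem} is then at most
\[
M^{-1}e^{\bar y^2/2-(\bar y-b)^2/2}\le2k^{2\gamma-(1-\sqrt{1-\delta/4})^2},
\]
which gives the first inequality. It also allows us to replace $y$ by $Z$ in the second. After this replacement, let $f_j(s)$ be the quantity inside the absolute value. Then $f_j(0)=0$, and $f_j'(s)$ is an average of $M$ independent centered variables distributed as $b(\zeta-bs)e^{bs\zeta-b^2s^2/2}$ with $\zeta\sim\dnorm(0,1)$. By (F3) with $\alpha=\delta/8$,
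\[
E\sup_s|f_j(s)|^{1+\alpha}\le\int_0^1E|f_j'(s)|^{1+\alpha}ds\le Cb^4M^{-\alpha}e^{\alpha(1+\alpha)b^2/2}\le Cb^4k^{-\alpha(\alpha-\gamma)} .
\]
Markov's inequality and a union bound over $j\le k^\gamma$ prove the claim.

Along the flow, $y(t)=e^{-t}y(0)+z(t)$, where $z(0)=0$, $\dot z=bq-z$, and $q=(q_{jl})$ is the vector of conditional label probabilities. Put $S_j(t)=\sum_le^{by_{jl}(t)}$. As long as $\max|z_{jl}|\le k^{-c_1/2}$, \eqref{eq:rem} gives $q_{jl}\le e^{by_{jl}(t)}/S_j(t)\le2k^{-c_1}$. Hence $\max|z_{jl}|\le2bk^{-c_1}$ for all time, and the $S_j(t)$ agree to within a factor $1+k^{-c_1/2}$.

The velocity of $x$ is that of gradient ascent for the means $\mu_j$ with weights proportional to $S_j(t)$. It differs from the velocity for equal weights by at most $C\sqrt r\,k^{-c_1/2}$. For small $\gamma$ this is less than $\xi$, since $\xi\ge k^{-\gamma/5}$. So $\Omega$ and the traps of A.5 remain invariant. Outside an event of probability $k^{-c}$, the argument for \eqref{eq:small} with $\eta=0$ shows that each domain has mass at most $k_0^{-c\log\log k_0}$. This proves (b).\qed

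\subsection*{A.7 Proof of Theorem~\ref{thm:post}}

Replacing $p$ by $p_{a_0}$, we may assume $a_0=0$. By \eqref{eq:deriv}, a local maximum of $p_a$ satisfies $x-m(x)=a$ and $\Sigma(x)\preceq I$. By the area formula, the expected number of such points is
\[
\int_{\Sigma(x)\preceq I}\phi_\sigma(x-m(x))\det(I-\Sigma(x))\,dx\le\int\phi_\sigma(x-m(x))\,e^{-\tr\Sigma(x)}dx .
\]
Let $\mathcal A$ be the set of averages of $n$ of the means, with repetition allowed. It has at most $\binom{k+n-1}n$ elements. The average $\bar\mu$ of $n$ independent draws from $q_x$ lies in $\mathcal A$, so
\[
\min_{z\in\mathcal A}|x-z|^2\le E|x-\bar\mu|^2=|x-m(x)|^2+\frac{\tr\Sigma(x)}n\le|x-m(x)|^2+2\sigma^2\tr\Sigma(x).
\]
The last integrand is therefore at most $\sum_{z\in\mathcal A}\phi_\sigma(x-z)$, whose integral is $|\mathcal A|$. If $s\le1$, then $\sigma^2\ge1/2$ and $n=1$.\qed

\end{document}
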